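# Degree Thresholds for Counting Graphlets of Size $k$ under Non-interactive Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphlets of size $k$ can be counted in one round of edge local differential privacy with $\ell_2$-error $O(n^{k-1})$. However, a graph of maximum degree $d$ has only $O(nd^{k-1})$ copies of a connected graphlet, so this guarantee says nothing about sparse networks. We ask how large $d$ must be before one round can count a given graphlet with error $o(nd^{k-1})$. We show that connected graphlets fall into exactly four classes. Stars can always be counted. Graphlets with vertex cover number two can be counted if and only if $d\to\infty$. Graphlets that two edge deletions can split into three pieces, each containing an edge, require $d$ to be polynomial in $n$. Their exponents lie between $1/5$ and $1/2$, and both limits are sharp. All remaining graphlets can be counted if and only if $d/\log n\to\infty$. Thus, in a single round, a clique or cycle of any fixed size can be counted on far sparser graphs than the path with six nodes. Our algorithm runs in polynomial time, and our lower bounds hold for all non-interactive algorithms.

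## 1 INTRODUCTION

Differential privacy (Dwork et al., 2006) limits what a computation reveals about any one record. In its local version for graphs (Qin et al., 2017), every node is a user who obfuscates their adjacency list before sending anything to the server. The simplest such algorithms are non-interactive: each user sends one message, typically by randomized response (Warner, 1965).

Much of the work in this model concerns counting small subgraphs, or graphlets. For triangles, the optimal non-interactive error is $\Theta(n^2)$ (Imola et al., 2021; Eden et al., 2023). Suppakitpaisarn et al. (2025) obtained error $O(n^{k-1})$ for every graphlet with $k$ nodes and proved it optimal for cliques. They concluded that larger graphlets call for algorithms adapted to the type of input graph.

Sparse inputs are the first type to consider. With maximum degree $d$, the largest possible count of a connected graphlet is $\Theta(nd^{k-1})$. The algorithm of Suppakitpaisarn et al. has error $\Theta(n^{k/2})$ even on the empty graph. In the worst case it therefore cannot improve on the answer zero unless $d=\Omega(n^{(k-2)/(2k-2)})$.

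This leads to our question. *For a given graphlet, how sparse can the network be before one round can no longer count it, and which feature of the graphlet decides this?*

### 1.1 Our Contributions

We call a connected graphlet $H$ with $k$ nodes **countable at degree** $d=d(n)$ if some non-interactive private algorithm has $\ell_2$-error $o(nd^{k-1})$ on all graphs of maximum degree at most $d$.

Let $\tau(H)$ be the vertex cover number of $H$. We call $H$ **splittable** if deleting some two edges leaves three components, each containing an edge. A splittable graphlet has three disjoint edges, so $\tau(H)\ge3$.

**Theorem 1.1.** *Fix $\epsilon>0$ and a connected graphlet $H$ with $k\ge3$ nodes, and let $k\le d<n$.*

1. *If $\tau(H)=1$, then $H$ is countable at every degree.*
2. *If $\tau(H)=2$, then $H$ is countable if and only if $d\to\infty$.*
3. *If $\tau(H)\ge3$ and $H$ is not splittable, then $H$ is countable if and only if $d/\log n\to\infty$.*
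4. *If $H$ is splittable, then $H$ is countable if $d\ge n^{1/2}$, and only if $d/n^{1/5}\to\infty$. Neither exponent can be improved for this class as a whole.*

Part 1 is due to Imola et al. (2021). We prove the other parts in three steps.

1. In Section 3, we give a polynomial-time algorithm. Its error is $O(nd^{k-3/2}\sqrt{\log n})$ for every graphlet that is not splittable.
2. In Section 4, we prove the lower bounds of parts 2 and 3.
3. In Section 5, we prove the polynomial lower bounds. They match our algorithm for infinite families of splittable graphlets.

| Graphlet | Countable if and only if |
|---|---|
| Star | always |
| Triangle, 4-cycle, path with 4 or 5 nodes | $d=\omega(1)$ |
| Clique with $k\ge4$, cycle with $k\ge5$ | $d=\omega(\log n)$ |
| Three triangles chained by two disjoint bridges | $d=\omega(n^{1/5})$ |
| Spider with $r\ge2$ legs of length two and one of length one | $d=\omega(n^{(r-1)/(2r)})$ |

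*Table 1: Examples of degree thresholds. All rows but the first are proved in this paper.*

Cycles help because an edge that lies on many short cycles can be located from the overlaps between neighborhoods. The server can then discard almost all node pairs, together with their noise. A bridge leaves no such trace.

### 1.2 Related Works

For general patterns, earlier algorithms exploit sparsity through interaction. Hillebrand et al. (2024) count odd cycles, and Hu et al. (2026) count trees. The closest result is by Chen and Peng (2026). With $|E(H)|+2$ rounds, they count every connected graphlet with error $\tilde O(\sqrt n\,d^{k-2})$ with constant probability, and they prove a lower bound of $\Omega(\sqrt n\,d^{k-2})$. Interaction therefore removes all of our thresholds.

Their lower bound, like those of Imola et al. (2021), Eden et al. (2023) and Suppakitpaisarn et al. (2025), is polynomially smaller than $nd^{k-1}$. None of these bounds excludes countability at any degree. Under local *node* privacy, the vertex cover number appears in the dependence on $\epsilon$ of an algorithm of Raskhodnikova et al. (2026).

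We use several known tools. Our users send randomized Bloom filters (Alaggan et al., 2012), which we decode by linear counting (Whang et al., 1990). They also send CountSketches (Charikar et al., 2002) with Laplace noise, similarly to Stausholm (2021). Chen and Peng also sketch adjacency lists. Our lower bounds use the method of two fuzzy hypotheses (Tsybakov, 2009), a standard reduction from colored to uncolored counting (see Curticapean and Marx, 2014), and integration by parts in the style of Stein (1986).

## 2 PRELIMINARIES

### 2.1 Notations

The input graph $G=(V,E)$ has $n$ nodes and adjacency matrix $A=(a_{xy})$. User $x$ knows the row $a_x$ and has degree $d_x$. We write $c_{xy}=(A^2)_{xy}$ for the number of common neighbors. Let $\mathcal G_{n,d}$ be the set of graphs with maximum degree at most the public bound $d$.

We denote by $H(G)$ the number of subgraphs of $G$ isomorphic to $H$, not necessarily induced. The number of *embeddings* (injective homomorphisms) of $H$ is $\mathrm{aut}(H)H(G)$. A connected graph with $q$ nodes has at most $nd^{q-1}$ homomorphisms into $G\in\mathcal G_{n,d}$. Only $O(nd^{q-2})$ of them are not injective, since these factor through smaller connected graphs.

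Hidden constants depend only on $H$ and $\epsilon$, and $n$ is sufficiently large. For a random variable $Y$, we write $\|Y\|_m=(\mathbb E|Y|^m)^{1/m}$.

**Definition 1.** A bridge of $H$ is *inner* if neither endpoint is a leaf. For a set $F$ of $r\ge2$ inner bridges with $v$ endpoints in total, let
$$\gamma(F)=\frac{r-1}{v+r-1}.$$
When such sets exist, $\gamma(H)$ is the maximum of $\gamma(F)$. The set $F$ is a *fan* if every component of $H-F$ contains an edge and one component meets all edges of $F$.

Bridges form a forest, so $r+1\le v\le2r$ and $1/5\le\gamma(F)<1/2$. The two edges that split a splittable graphlet form a fan.

### 2.2 Edge Local Differential Privacy

**Definition 2.** A randomized query $Q$ is *$\epsilon$-private* if $\Pr[Q(a)\in B]\le e^\epsilon\Pr[Q(a')\in B]$ for all events $B$ and all rows $a,a'$ that differ in one bit.

**Definition 3.** In a *non-interactive algorithm*, each user $x$ sends the answer $T_x$ to an $\epsilon$-private query on $a_x$, using independent coins. The queries may depend on public randomness. The server outputs a function of the answers and the public randomness.

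Privacy is required on all inputs, and accuracy only on $\mathcal G_{n,d}$. We define $\mathcal E_H(n,d)$ as the infimum of $\max_{G\in\mathcal G_{n,d}}\|\text{output}-H(G)\|_2$ over all non-interactive algorithms. Budgets add when a user answers several queries. A vector whose $\ell_1$-sensitivity is $\Delta$ can be released by adding Laplace noise of scale $\Delta/\epsilon$ to each coordinate (Dwork et al., 2006).

### 2.3 Unbiased Randomized Response

Randomized response flips a bit $a$ with probability $1/(1+e^\epsilon)$. If $\tilde a$ is the result, then $\hat a=((e^\epsilon+1)\tilde a-1)/(e^\epsilon-1)$ is bounded and has mean $a$. Taking each pair from its smaller endpoint gives a symmetric matrix $\hat A$ with mean $A$, zero diagonal, and independent entries above the diagonal.

## 3 OUR ALGORITHM

For a star, each user releases $\binom{\min(d_x,d)}{k-1}$ with Laplace noise of scale $d^{k-2}/\epsilon$. The sum has error $O(\sqrt n\,d^{k-2})$ (Imola et al., 2021). From now on, $H$ is not a star.

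Let $H^\circ$ be $H$ without its leaves, and let $\lambda_i$ be the number of leaves adjacent to $i\in V(H^\circ)$. The bridges of $H^\circ$ are the inner bridges of $H$. Algorithm 1 modifies the estimator of Suppakitpaisarn et al. (2025) in two ways. It counts leaves through noisy degrees, and it only uses maps that send the non-bridges into a small candidate set $E^*$.

> **Algorithm 1.** *Input:* $H$, $d$, $\epsilon$, and a parameter $\eta$.
>
> 1. **[All users]** User $x$ answers the following $k+4$ queries, each with budget $\epsilon/(k+4)$.
>    - (a) The degree with Laplace noise, clipped to $[0,d]$. Call it $\tilde d_x$.
>    - (b) Randomized response on $a_x$, twice. This gives $\hat A$ and $\hat A'$.
>    - (c) Randomized response on the bits $\beta_{xj}=\mathbf 1[\text{no neighbor } z \text{ of } x \text{ has } h(z)=j]$, where $h:V\to[2d]$ is public and uniformly random. This gives $\hat\beta_{xj}$.
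>    - (d) The vector $Sa_x$ with Laplace noise, for $k$ independent public $d\times n$ matrices $S$. Each column of $S$ independently has a uniform sign in a uniform row and zeros elsewhere.
> 2. **[Server]** Compute a set $E^*$ of node pairs from $\hat\beta$ and $\hat A'$, as in Lemma 3.1.
> 3. **[Server]** With $J=H^\circ$ in (1), return $d^{k-1}\sum_\phi\hat X(\phi)/\mathrm{aut}(H)$, clipped to $[0,nd^{k-1}]$.

Here, for a connected subgraph $J\subseteq H^\circ$ with $q$ nodes and an injective map $\phi:V(J)\to V$, we define
$$w(\phi)=d^{1-q}\prod_{i\in V(J)}\Big(\frac{\tilde d_{\phi(i)}}d\Big)^{\lambda_i},\qquad X(\phi)=w(\phi)\prod_{e\in E(J)}a_{\phi(e)},$$
$$\hat X(\phi)=w(\phi)\,\mathbf 1[\phi\text{ maps all non-bridges of }J\text{ into }E^*]\prod_{e\in E(J)}\hat a_{\phi(e)}.\tag{1}$$

Changing one bit of $a_x$ changes at most one bit in (c), and one coordinate of each $Sa_x$ by one. Hence the algorithm is $\epsilon$-private. It is non-interactive and runs in polynomial time. The answers in (d) are needed only for two special families, for which Theorem 3.4 changes the server's computation.

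Fix $G\in\mathcal G_{n,d}$. For $J=H^\circ$ we have
$$\Big\|d^{k-1}\sum_\phi X(\phi)-\mathrm{aut}(H)H(G)\Big\|_2=O(nd^{k-2}).\tag{2}$$
Indeed, with exact degrees, the first term counts a set of homomorphisms of $H$ that includes all embeddings. The noise in the degrees changes each of its at most $nd^{q-1}$ nonzero summands by $O(d^{k-q-1})$ in $\|\cdot\|_2$.

We first construct $E^*$. For $l\ge2$, let $M_l=A^l/d^{l-1}$. This matrix is symmetric, with entries in $[0,1]$ and row sums at most $d$. Put $\eta_0=C_0\sqrt{\log n/d}$ for a sufficiently large constant $C_0$.

**Lemma 3.1.** *Let $\eta_0\le\eta\le1$. The server can compute a set $E^*$ such that, with probability at least $1-1/n$:*

- *(i) every node lies in at most $kd/\eta$ pairs of $E^*$;*
- *(ii) $E^*$ contains every pair $\{x,y\}$ with $M_l(x,y)\ge2k\eta$ for some $2\le l<k$.*

*Proof.* Let $R_{xy}=\sum_j\hat\beta_{xj}\hat\beta_{yj}$ for $x\ne y$, and let $R_{xx}=\sum_j\hat\beta_{xj}$. Let $u_{xy}\le2d$ be the number of nodes adjacent to $x$ or $y$. Given $h$, the mean of $R_{xy}$ is the number of hash values that these nodes miss. That number has expectation $\varphi(u_{xy})$, where $\varphi(u)=2d(1-\frac1{2d})^u$.

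We apply Hoeffding's inequality to the responses and McDiarmid's inequality to the $u_{xy}$ hash values. With probability at least $1-1/(2n)$, all $x,y$ satisfy $|R_{xy}-\varphi(u_{xy})|=O(\sqrt{d\log n})$. Since $|\varphi'|\ge1/4$ on $[0,2d]$, the server recovers every $u_{xy}$ with error of this order. The same holds for $c_{xy}=u_{xx}+u_{yy}-u_{xy}$. So the server has a matrix $\hat M$ that is entrywise within $\eta$ of $M_2$.

Define, with the subtraction and the positive part taken entrywise,
$$B_2=(\hat M-\eta)_+,\qquad B_3=(B_2\hat A'/d-\eta)_+,\qquad B_l=B_2B_{l-2}/d\quad(l\ge4).$$
We claim that $0\le B_l\le M_l\le B_l+2l\eta$ entrywise. For $l=2$, this holds even with $2\eta$ in place of $2l\eta$.

In particular, each row of $B_2$ has squared Euclidean norm at most $d$. By Hoeffding's inequality, $B_2\hat A'/d$ is entrywise within $\eta$ of $B_2A/d$ with probability at least $1-1/(2n)$. The entries of $M_3-B_2A/d=(M_2-B_2)A/d$ lie in $[0,2\eta]$, which proves the claim for $l=3$. For $l\ge4$, it follows by induction from
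$$M_l-B_l=(M_2-B_2)M_{l-2}/d+B_2(M_{l-2}-B_{l-2})/d.$$

Let $E^*$ consist of the pairs $x<y$ with $B_l(x,y)\ge\eta$ for some $2\le l<k$. The claim gives (ii). Every pair in $E^*$ has $M_l(x,y)\ge\eta$ for some such $l$, so the row sums give (i). ∎

The next lemma bounds the error of the restricted estimator.

**Lemma 3.2.** *Let $\eta_0\le\eta\le1$. Condition on the noisy degrees and on a set $E^*$ satisfying (i) and (ii).*

*(a) Let $J=H^\circ$. If $H$ has at most one inner bridge, then $\|\sum_\phi(\hat X(\phi)-X(\phi))\|_2=O(\eta n)$. Otherwise, if $d\ge n^{\gamma(H)}$, this norm is $O(\eta n+\eta^{-k/2}n^{1+\gamma(H)}/d)$.*

*(b) Let $J$ be bridgeless and let $i\in V(J)$. Then*
$$\Big\|\sum_x\Big|\sum_{\phi:\,\phi(i)=x}\big(\hat X(\phi)-X(\phi)\big)\Big|\Big\|_2=O(\eta n).$$

*Proof.* We begin with the bias. We have $\mathbb E\hat X(\phi)=X(\phi)$ unless $\phi$ is an embedding that sends a non-bridge $e$ to an edge $xy\notin E^*$. Suppose that $e$ lies on a cycle of length $l+1$. For given $e,x,y$, there are at most $(A^l)_{xy}d^{q-l-1}\le2k\eta d^{q-2}$ such embeddings. There are at most $nd$ choices of $(x,y)$, so
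$$\sum_\phi|\mathbb E\hat X(\phi)-X(\phi)|=O(\eta n).$$

For the variance, we expand $\hat a=a+(\hat a-a)$ and obtain
$$\sum_\phi\big(\hat X(\phi)-\mathbb E\hat X(\phi)\big)=\sum_{\emptyset\ne F\subseteq E(J)}Z_F,\qquad Z_F=\sum_\psi\alpha(\psi)\prod_{e\in F}(\hat a-a)_{\psi(e)}.$$
Here $\psi$ ranges over the injective maps on the endpoints of $F$. The coefficient $\alpha(\psi)$ is the sum of $w(\phi)$ over the injective extensions $\phi$ that send $E(J)\setminus F$ into $E$ and the non-bridges into $E^*$.

Two of the products in $Z_F$ are orthogonal unless $\psi(F)=\psi'(F)$. For a given $\psi$, this holds for at most $k!$ maps $\psi'$. Hence $\mathbb EZ_F^2=O(\max_\psi\alpha(\psi)\cdot\sum_\psi\alpha(\psi))$.

Suppose that $F$ has $v$ endpoints and contains $j$ bridges of $J$. Every component of $J-F$ contains an endpoint of $F$. So each $\psi$ has at most $d^{q-v}$ extensions, and $\alpha(\psi)\le d^{1-v}$.

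Write the number of components of $J-F$ as $j+1+s$, where $0\le s\le v-j-1$. Adding $s$ non-bridges of $F$ to a spanning forest of $J-F$ gives a forest with $j+1$ trees. Counting maps along this forest and using (i), we get $\sum_\psi\alpha(\psi)\le n^{j+1}d^{-j}(k/\eta)^s$. Therefore
$$\mathbb EZ_F^2=O\big(n^{j+1}d^{-(v+j-1)}\eta^{-s}\big).\tag{3}$$

Recall that $\eta^{-1}\le\sqrt d$. There are three cases.

- If $j=0$, then (3) is $O(n/d)$. For $v=2$ this holds because $s=0$, and for $v\ge3$ because $s\le v-1$.
- If $j=1$, then $s\le v-2$, and (3) is $O(n^2/d^2)$.
- If $j\ge2$, then $j-1\le\gamma(H)(v+j-1)$, so (3) is $O(n^2\eta^{-k}(n^{\gamma(H)}/d)^2)$.

This proves (a).

For (b), let $Z_F(x)$ be the part of $Z_F$ with $\phi(i)=x$. Its coefficients are at most $d^{1-v}$, and their sum over all $x$ and $\psi$ is $\sum_\psi\alpha(\psi)$. As $j=0$, we get $\sum_x\mathbb EZ_F(x)^2=O(n/d)$. The Cauchy–Schwarz inequality gives $\|\sum_x|Z_F(x)|\|_2=O(n/\sqrt d)=O(\eta n)$. ∎

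We next analyze the answers in (d). Let $\hat c^{(i)}_{xy}$ be the inner product of the $i$-th noisy sketches of $x$ and $y$.

**Lemma 3.3.** *Fix weights $w_{xy}\in[0,1]$, an integer $0\le t\le k$, and $\iota\in\{0,1\}$. Then $\sum_{x\ne y}w_{xy}\hat a_{xy}^{\,\iota}\prod_{i=1}^t\hat c^{(i)}_{xy}$ estimates $\sum_{x\ne y}w_{xy}a_{xy}^\iota c_{xy}^t$ with $\ell_2$-error $O(nd^{t+1/2})$.*

*Proof.* Consider one sketch, with noise of variance $\nu=O(1)$ in each coordinate. Let $x\ne y$ and $x'\ne y'$. The variable $\hat c_{xy}-c_{xy}$ is the sum of three centered parts, of degrees zero, one and two in the noise. Parts of different degrees are uncorrelated, even for different pairs. The covariances between the corresponding parts for $xy$ and $x'y'$ are
$$\frac1d\sum_{z\ne z'}a_{xz}a_{yz'}(a_{x'z}a_{y'z'}+a_{x'z'}a_{y'z}),$$
$$\nu(\delta_{xx'}c_{yy'}+\delta_{yy'}c_{xx'}+\delta_{xy'}c_{yx'}+\delta_{yx'}c_{xy'}),\qquad d\nu^2(\delta_{xx'}\delta_{yy'}+\delta_{xy'}\delta_{yx'}),$$
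where $\delta$ is the Kronecker symbol. With $K=A^2+d\nu I$, their sum $\Gamma$ satisfies
$$0\le\Gamma\le(K_{xx'}K_{yy'}+K_{xy'}K_{yx'})/d.$$
The entries of $K$ are $O(d)$ and add up to $O(nd^2)$. So $\Gamma=O(d)$, and the sum of $\Gamma$ over all $x,y,x',y'$ is $O(n^2d^3)$.

Products of $t$ independent estimates are unbiased and have covariance
$$(c_{xy}c_{x'y'}+\Gamma)^t-(c_{xy}c_{x'y'})^t=O(d^{2t-2}\Gamma).$$
With $a$ in place of $\hat a$, the variance of the estimator is therefore $O(n^2d^{2t+1})$. The independent noise in $\hat A$ adds $O(\sum_{x\ne y}(\mathbb E\hat c_{xy}^2)^t)=O(n^2d^{2t})$. ∎

We can now prove our upper bounds.

**Theorem 3.4.** *From the answers in Line 1, the server can estimate $H(G)$ in polynomial time with $\ell_2$-error*

- *(a) $O(nd^{k-3/2})$, if $\tau(H)=2$;*
- *(b) $O(nd^{k-3/2}\sqrt{\log n})$, if $H$ is not splittable;*
- *(c) $o(nd^{k-1})$, if $H$ is splittable and $d/n^{\gamma(H)}\to\infty$.*

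*Proof.* (a) Take a vertex cover with two nodes. Among the other nodes, let $m$ be adjacent only to the first, $m'$ only to the second, and $t$ to both. Let $\iota$ indicate whether the two cover nodes are adjacent. As in (2), the sum $\sum_{x\ne y}\tilde d_x^{\,m}\tilde d_y^{\,m'}a_{xy}^\iota c_{xy}^t$ is within $O(nd^{k-2})$ of $\mathrm{aut}(H)H(G)$ in $\|\cdot\|_2$. By Lemma 3.3, the server estimates this sum with error $O(nd^{m+m'+t+1/2})=O(nd^{k-3/2})$.

(b) If $\eta_0>1$, return zero. Otherwise take $\eta=\eta_0$. We always clip the output to $[0,nd^{k-1}]$, so the failure event of Lemma 3.1 adds at most $nd^{k-1}/\sqrt n\le\eta nd^{k-1}$ to the error. If $H$ has at most one inner bridge, the bound follows from (2) and Lemma 3.2(a).

Suppose that $H$ has two inner bridges. Deleting them leaves three components, and the two outer ones contain edges. Since $H$ is not splittable, the middle one is a single node. So any two inner bridges meet at a node of degree two. Three inner bridges would then form a triangle, which is impossible. Thus $H^\circ$ consists of two bridgeless graphs $J_1,J_2$, possibly single nodes, and one middle node adjacent to a root in each.

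Let $f_i(x)\in[0,1]$ be the sum of $X(\phi)$ over the maps of $J_i$ that send the root to $x$. Let $\hat f_i(x)$ be the corresponding sum of $\hat X(\phi)$, clipped to $[0,1]$. As in (2), the sum
$$d^{k-3}\sum_{x\ne y}f_1(x)f_2(y)c_{xy}$$
is within $O(nd^{k-2})$ of $\mathrm{aut}(H)H(G)$ in $\|\cdot\|_2$. The rows of $A^2$ sum to at most $d^2$. So replacing each $f_i$ by $\hat f_i$ costs at most $d^{k-1}\sum_{i,x}|\hat f_i(x)-f_i(x)|$, which has norm $O(\eta nd^{k-1})$ by Lemma 3.2(b). Replacing $c_{xy}$ by $\hat c^{(1)}_{xy}$ then costs $O(nd^{k-3/2})$ by Lemma 3.3.

(c) Run Algorithm 1 with $\eta=\max\{\eta_0,(n^{\gamma(H)}/d)^{1/k}\}=o(1)$, and apply (2) and Lemma 3.2(a). The failure event is handled as in (b). ∎

## 4 LOWER BOUNDS FROM THE VERTEX COVER NUMBER

Fix disjoint sets $V_i\subseteq V$ for $i\in V(H)$, each of size $N$. A graph is *$H$-partite* if each of its edges joins $V_i$ to $V_j$ for some $ij\in E(H)$. We call $ij$ the *class* of that edge. Let $\mathrm{col}(G)$ be the number of embeddings $\phi$ of $H$ with $\phi(i)\in V_i$ for all $i$. Put $\epsilon'=2^{|E(H)|}\epsilon$.

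All our lower bounds use the following lemma.

**Lemma 4.1.** *Let $\mu,\mu'$ be distributions on $H$-partite graphs, let $M\le n^k$, and let $\kappa>0$. Suppose that:*

1. *under each distribution, $G\in\mathcal G_{n,d}$ and $\mathrm{col}(G)\le M$ with probability at least $1-n^{-k}$;*
2. *the two means of $\mathrm{col}(G)$ differ by at least $\kappa M$;*
3. *for every choice of $\epsilon'$-private queries, the two laws of $T=(T_x)_{x\in V}$ are at total variation distance at most $\kappa/2$.*

*Then $\mathcal E_H(n,d)\ge2^{-|E(H)|}(\kappa M/4-1)$.*

*Proof.* For $J\subseteq E(H)$, let $G_J$ consist of the edges whose class is in $J$. By inclusion–exclusion, $\sum_J(-1)^{|E(H)\setminus J|}H(G_J)$ counts the copies of $H$ that use every class. Such a copy has exactly one edge in each class and one node in each $V_i$. So the sum equals $\mathrm{col}(G)$.

Given an algorithm with error $\mathcal E$, run it on all the graphs $G_J$ in parallel. Users can compute their own rows in $G_J$, and the total budget is $\epsilon'$. Let $Y$ be the alternating sum of the outputs, clipped to $[0,M]$.

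By condition 1, $|\mathbb EY-\mathbb E\,\mathrm{col}(G)|\le2^{|E(H)|}\mathcal E+1$ under each distribution. By condition 3, applied to each value of the public randomness, the two means of $Y$ differ by at most $\kappa M/2$. Hence $\kappa M\le\kappa M/2+2(2^{|E(H)|}\mathcal E+1)$. ∎

In this section, $N=\lfloor n/k\rfloor$. A *gadget* of width $b$ is built as follows.

1. Choose $b$ unused nodes uniformly at random from each $V_i$.
2. Choose $J\subseteq E(H)$ uniformly among the sets with $|E(H)\setminus J|$ even (an *even gadget*) or among those with $|E(H)\setminus J|$ odd (an *odd gadget*).
3. For each $ij\in J$, join all chosen nodes of $V_i$ to all chosen nodes of $V_j$.

Let $\mu$ consist of $m$ disjoint even gadgets and $\mu'$ of $m$ disjoint odd gadgets, where $mb\le N/2$. All other nodes are isolated.

**Lemma 4.2.** *Suppose that $\rho:=kb\sqrt{2be^{\epsilon'kb}/N}\le1/2$. For any $\epsilon'$-private queries, the laws of $T$ under $\mu$ and $\mu'$ are at total variation distance at most $2m\rho^{\tau(H)}$.*

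*Proof.* We change the parity of one gadget at a time and condition on the other $m-1$ gadgets. The answers of their users are independent of the remaining gadget, so we may ignore them. Each $V_i$ has at least $N/2$ other users. Let $P_0$ be the law of the answers of these users when they are all isolated.

Describe the position of the gadget by a random injection $\phi$ on $V(H)\times[b]$. For $s\in V(H)\times[b]$, let $1+\ell_s$ be the likelihood ratio of $T_{\phi(s)}$ between the user's row in the gadget and the zero row. These rows differ in at most $kb$ bits. So under $P_0$ we have $\mathbb E\ell_s=0$ and $\mathbb E\ell_s^2\le e^{\epsilon'kb}$. The density of the answers with respect to $P_0$ is
$$\mathbb E_{J,\phi}\prod_s(1+\ell_s)=\sum_{S\subseteq V(H)\times[b]}\mathbb E_JZ_{S,J},\qquad Z_{S,J}=\mathbb E_\phi\prod_{s\in S}\ell_s.$$

Suppose that $|S|<\tau(H)$. Then some edge $e$ of $H$ has no endpoint represented in $S$, and $Z_{S,J}$ depends only on $J\setminus\{e\}$. This set is uniformly distributed for both parities. Hence the term of $S$ is the same in both densities.

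For the other terms, we expand $Z_{S,J}^2$ with two independent injections $\phi,\phi'$. The expectation under $P_0$ vanishes unless $\phi(S)=\phi'(S)$. Since $\binom us\ge(u/b)^s$ for $s\le b\le u$, this event has probability at most $(2b/N)^{|S|}$. Therefore $\|Z_{S,J}\|_2^2\le(2be^{\epsilon'kb}/N)^{|S|}$.

There are at most $(kb)^s$ sets $S$ of size $s$. So changing one gadget costs at most $\sum_{s\ge\tau(H)}\rho^s\le2\rho^{\tau(H)}$ in total variation. ∎

**Theorem 4.3.** *If $\tau(H)\ge2$, then $\mathcal E_H(n,d)=\Omega(n)$. If $\tau(H)\ge3$, then $\mathcal E_H(n,d)=\Omega(n\min\{d,\log n\}^{k-1})$.*

*Proof.* All degrees are at most $kb$. A gadget contributes $b^k$ to $\mathrm{col}(G)$ if $J=E(H)$, and zero otherwise. So when $kb\le d$, conditions 1 and 2 of Lemma 4.1 hold with $M=mb^k$ and $\kappa=2^{1-|E(H)|}$.

For $\tau(H)\ge2$, take $b=1$ and $m=\lfloor\delta N\rfloor$. The distance in Lemma 4.2 is $O(\delta)$, so condition 3 holds for a small constant $\delta$.

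For $\tau(H)\ge3$, take $b=\lfloor\min\{d,(\ln n)/(4\epsilon')\}/k\rfloor$ and $m=\lfloor N/(2b)\rfloor$. Then $\rho\le n^{-3/8+o(1)}$, the distance is at most $n^{-1/8+o(1)}$, and $M=\Theta(nb^{k-1})$. ∎

## 5 LOWER BOUND FOR SPLITTABLE GRAPHLETS

Lemma 4.2 compares rows that differ in many bits. This costs a factor $e^{\epsilon'kb}$, so it cannot go beyond logarithmic degree. We now move continuously between two distributions. The derivative along this path only involves rows that differ in a constant number of bits.

Let $F=\{o_1u_1,\dots,o_ru_r\}$ be a fan, with the nodes $o_i$ in the central component of $H-F$. The nodes $u_i$ lie in the $r$ other components, one in each. The nodes $o_i$ may coincide. Let $O=\{o_1,\dots,o_r\}$, $q=|O|$, and $R_o=\{i:o_i=o\}$. Then $\gamma(F)=(r-1)/(2r+q-1)$.

Let $b$ be a positive integer, let $N$ be the largest multiple of $b$ not exceeding $n/k$, and assume $b\le\sqrt N$. Put $p=b/N$. Divide each $V_i$ into blocks $V_{i,c}$ of size $b$, for $c\in[N/b]$. We call the nodes of $\bigcup_{o\in O}V_o$ *hubs* and those of $\bigcup_iV_{u_i}$ *tips*.

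For $\theta\in[0,1/2]$, we sample a graph from $\mu_\theta$ as follows. Densities are relative to the uniform distribution, and the draws within each step are independent.

1. For each $c$, draw $(t_{c,o})_{o\in O}\in[-1,1]^O$ with density $1+\theta\prod_ot_{c,o}$.
2. For each hub $x\in V_{o,c}$, draw a sign $\sigma_x\in\{\pm1\}$ and $(y_{x,i})_{i\in R_o}\in[-1,1]^{R_o}$ with joint density $1+\frac12t_{c,o}\sigma_x\prod_iy_{x,i}$. For each tip $z$, draw a uniform sign $\sigma_z$.
3. For each $ij\in E(H)\setminus F$ and each $c$, join $V_{i,c}$ completely to $V_{j,c}$, omitting all edges at nodes with sign $-1$.
4. For each $i\in[r]$, $x\in V_{o_i}$ and $z\in V_{u_i}$, join $x$ to $z$ with probability $p(1+y_{x,i}\sigma_z)$.

We first show that $\theta$ changes the expected count by a constant factor.

**Lemma 5.1.** $\mathbb E_\theta\,\mathrm{col}(G)=2^{-q-r}Nb^{k-1}(1+6^{-q}3^{-r}\theta)$.

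*Proof.* An embedding counted by $\mathrm{col}(G)$ must use a single block index on each component of $H-F$. There are $N^{r+1}b^{k-r-1}$ such maps. Every component contains an edge. So such a map is an embedding exactly when its $q$ hubs and $r$ tips have sign $+1$ and its $r$ pairs in Step 4 are joined.

Let $c$ be the block index of the central component. A uniform variable on $[-1,1]$ has mean $0$ and variance $1/3$. So given $t$, the event has probability
$$\prod_{o\in O}\tfrac12(p/2)^{|R_o|}\big(1+\tfrac12\,3^{-|R_o|}t_{c,o}\big).$$
Averaging over $t$ gives $2^{-q-r}p^r(1+6^{-q}3^{-r}\theta)$. ∎

Now fix $\epsilon'$-private queries. Take a hub $x\in V_o$, a tuple $\mathbf z=(z_i)_{i\in R_o}$ with $z_i\in V_{u_i}$, and a set $I\subseteq R_o$. Modify $G$ by making $xz_i$ an edge for $i\in I$ and a non-edge for $i\in R_o\setminus I$.

For a user $v$, let $L_v=L_v^{x,\mathbf z,I}$ be the likelihood ratio of $T_v$ between the user's modified row and actual row. By privacy, $0\le L_v\le e^{r\epsilon'}$. Given all the draws in Steps 1–4, $L_v$ has mean one. Define
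$$S_x=\sum_{I\subseteq R_o}(-1)^{|R_o\setminus I|}\sum_{\mathbf z}L_x\prod_{i\in R_o}\sigma_{z_i}L_{z_i}.$$
We also need the following weights, for each index $c$ and each hub $x\in V_{o,c}$. Both have absolute value at most one.
$$g_c=\frac{\prod_o\frac12(1-t_{c,o}^2)}{1+\theta\prod_ot_{c,o}},\qquad h_x=\frac{\sigma_x\prod_i\frac12(1-y_{x,i}^2)}{1+\frac12t_{c,o}\sigma_x\prod_iy_{x,i}}.$$
Finally, let
$$\Phi_{c,o}=\sum_{x\in V_{o,c}}h_xS_x,\qquad\Psi=2^{-q}p^r\sum_cg_c\prod_{o\in O}\Phi_{c,o}.$$

**Lemma 5.2.** *For every event $B$, we have $\frac{\mathrm d}{\mathrm d\theta}\Pr_\theta[T\in B]=\mathbb E_\theta[\Psi\,\mathbf 1_{T\in B}]$.*

*Proof.* Let $\pi(G)=\Pr[T\in B\mid G]$, $\pi_1(\sigma,y)=\mathbb E[\pi(G)\mid\sigma,y]$ and $\pi_2(t)=\mathbb E[\pi_1\mid t]$. The last two are polynomials in $y$ and $t$, respectively. For $U$ uniform on $[-1,1]$ and a polynomial $f$, integration by parts gives
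$$\mathbb E[Uf(U)]=\mathbb E\big[\tfrac12(1-U^2)f'(U)\big].\tag{4}$$

Differentiating the density of Step 1 in $\theta$ replaces the factor of one index $c$ by $\prod_ot_{c,o}$. We apply (4) to each of these variables, and then multiply and divide by the original factor. This gives
$$\frac{\mathrm d}{\mathrm d\theta}\mathbb E_\theta\pi_2=\sum_c\mathbb E_\theta\Big[g_c\Big(\prod_o\frac\partial{\partial t_{c,o}}\Big)\pi_2\Big].$$

The same argument applies to the density of Step 2. Each derivative selects one hub $x_o\in V_{o,c}$, so
$$\Big(\prod_o\frac\partial{\partial t_{c,o}}\Big)\pi_2=2^{-q}\sum_{(x_o)}\mathbb E\Big[\Big(\prod_oh_{x_o}\Big)\Big(\prod_{i=1}^r\frac\partial{\partial y_{x_{o_i},i}}\Big)\pi_1\ \Big|\ t\Big].$$

The function $\pi_1$ is multilinear in the probabilities of Step 4, and different indices $i$ concern disjoint sets of pairs. Hence
$$\Big(\prod_{i=1}^r\frac\partial{\partial y_{x_{o_i},i}}\Big)\pi_1=p^r\sum_{z_1,\dots,z_r}\Big(\prod_i\sigma_{z_i}\Big)\sum_{I\subseteq[r]}(-1)^{r-|I|}\,\mathbb E[\pi(G^I)\mid\sigma,y].$$
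Here $G^I$ is obtained from $G$ by making $x_{o_i}z_i$ an edge exactly when $i\in I$.

The answers are independent given the graph. So $\pi(G^I)=\mathbb E[\mathbf 1_{T\in B}\prod_vL_v\mid G]$, where $v$ ranges over the $q+r$ endpoints of these pairs. Pairs that belong to different $o\in O$ share no endpoint. The sums over the $z_i$ and $I$ therefore factor into $\prod_oS_{x_o}$. Summing over the hubs gives $\Psi$. ∎

It remains to show that $\Psi$ is small. The first source of cancellation is that a hub knows almost nothing about the signs of its non-neighbors among the tips.

**Lemma 5.3.** *For every hub $x\in V_o$, we have $\|S_x\|_{2q}=O(N^{|R_o|/2})$.*

*Proof.* It suffices to bound the term of one set $I$. Given $t$, $y$ and the signs of the hubs, the triples $(\sigma_z,a_z,T_z)$ are independent over the tips $z$. This is because no two tips are adjacent, and the edges of Step 3 at $z$ depend only on $\sigma_z$.

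Condition also on $a_x$ and $T_x$. This fixes at most one bit of each triple, so the triples remain independent. The values $L_x$ are now bounded constants. For $z\in V_{u_i}$ with $i\in R_o$, the variable $\zeta_z=\sigma_zL_z$ is a bounded function of the triple of $z$, and it does not depend on the rest of $\mathbf z$.

The conditional mean of $\zeta_z$ equals that of $\sigma_z$. By Bayes' rule, it is $y_{x,i}$ if $a_{xz}=1$ and $-py_{x,i}/(1-p)$ otherwise. If $x$ has $D_i$ neighbors in $V_{u_i}$, then
$$\sum_{z\in V_{u_i}}|\mathbb E\zeta_z|\le D_i+2b.$$
Expanding the power, the conditional $2q$-th moment of $\sum_{\mathbf z}L_x\prod_i\zeta_{z_i}$ is at most
$$O(1)\prod_{i\in R_o}\ \sum_{z^1,\dots,z^{2q}\in V_{u_i}}\big|\mathbb E[\zeta_{z^1}\cdots\zeta_{z^{2q}}]\big|.$$
Group the tuples by which of their entries coincide. After summation, a node that occurs once contributes at most $D_i+2b$, and a node that occurs at least twice contributes $O(N)$. So the $i$-th factor is $O((\sqrt N+D_i+b)^{2q})$.

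Finally, $D_i$ is stochastically dominated by a binomial variable with mean $2b$. Hence $\|D_i\|_m=O(b)=O(\sqrt N)$ for every fixed $m$. Taking expectations and applying Hölder's inequality completes the proof. ∎

The second source of cancellation is the sum over hubs and blocks. We use the following form of the Marcinkiewicz–Zygmund inequality. For $m\ge2$ and independent centered variables $Y_j$,
$$\Big\|\sum_jY_j\Big\|_m\le C_m\Big(\sum_j\|Y_j\|_m^2\Big)^{1/2}.\tag{5}$$
By conditioning and Minkowski's inequality, (5) also holds if the $Y_j$ are independent and centered given some $\sigma$-field.

**Lemma 5.4.** *Uniformly in $\theta$, we have $\mathbb E_\theta\Psi^2=O(b^{2r+q-1}/N^{r-1})$.*

*Proof.* Let $\mathcal F$ be generated by $t$, $y$, and the signs, rows and answers of all tips. Let $\mathcal F'$ also include the signs of the hubs.

Given $t$ and $y$, the data of the tips are independent of the signs of the hubs. So given $\mathcal F$, these signs are independent, with the conditional law from Step 2. The denominator of $h_x$ cancels its density, and thus $\mathbb E[h_x\mid\mathcal F]=0$.

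Given $\mathcal F'$, the graph is determined and the answers of the hubs are independent. The variable $\bar S_x=\mathbb E[S_x\mid\mathcal F']$ is obtained from $S_x$ by replacing each $L_x$ by one. It is therefore $\mathcal F$-measurable. Write
$$\Phi_{c,o}=\sum_{x\in V_{o,c}}h_x\bar S_x+\sum_{x\in V_{o,c}}h_x(S_x-\bar S_x).$$
The terms of the first sum are independent and centered given $\mathcal F$. Those of the second are independent and centered given $\mathcal F'$. By (5) and Lemma 5.3, $\|\Phi_{c,o}\|_{2q}=O(\sqrt b\,N^{|R_o|/2})$. Hölder's inequality then gives $\mathbb E\prod_o\Phi_{c,o}^2=O(b^qN^r)$.

Given $\mathcal F$, the product $\prod_o\Phi_{c,o}$ depends only on the signs and coins of the hubs with block index $c$. These products are thus conditionally independent. They are also conditionally centered, because
$$\mathbb E\Big[\prod_o\Phi_{c,o}\ \Big|\ \mathcal F'\Big]=\prod_o\sum_{x\in V_{o,c}}h_x\bar S_x$$
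has mean zero given $\mathcal F$. The weights $g_c$ are $\mathcal F$-measurable and bounded by one. We conclude that
$$\mathbb E_\theta\Psi^2=O\big(p^{2r}\cdot(N/b)\cdot b^qN^r\big)=O(b^{2r+q-1}/N^{r-1}).\qquad∎$$

We can now prove the main theorem of this section.

**Theorem 5.5.** *If $F$ is a fan of $H$, then $\mathcal E_H(n,d)=\Omega(n\min\{d,n^{\gamma(F)}\}^{k-1})$.*

*Proof.* Let $b=\lfloor\min\{d/(4k),\delta n^{\gamma(F)}\}\rfloor$ for a small constant $\delta$. If $b<3k\ln n$, then $d=O(\log n)$. Since a graphlet with a fan has $\tau(H)\ge3$, Theorem 4.3 gives the claim.

Otherwise we apply Lemma 4.1 to $\mu_0$ and $\mu_{1/2}$. We have $b\le\sqrt N$ because $\gamma(F)<1/2$. By the Chernoff bound, a node has more than $4b$ edges of a given class with probability at most $e^{-2b/3}\le n^{-2k}$. So with probability at least $1-n^{-k}$, all degrees are at most $4kb\le d$. Condition 1 holds with $M=N(4kb)^{k-1}$.

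By Lemma 5.1, condition 2 holds with a constant $\kappa>0$ that does not depend on $\delta$. By Lemmas 5.2 and 5.4, the total variation distance is at most $\sup_\theta\|\Psi\|_2=O(\delta)$. So condition 3 holds when $\delta$ is small enough. ∎

**Corollary 5.6.** *If the set of all inner bridges of $H$ is a fan, then $H$ is countable at degree $d$ if and only if $d/n^{\gamma(H)}\to\infty$.*

*Proof.* Any two or more edges of a fan form a fan. So $\gamma(H)$ is attained by a fan, and Theorems 3.4(c) and 5.5 match. ∎

*Proof of Theorem 1.1.* Part 1 was shown at the start of Section 3. Parts 2 and 3 follow from Theorems 3.4 and 4.3. The bounds in part 4 follow from Theorems 3.4(c) and 5.5, since $1/5\le\gamma(F)\le\gamma(H)<1/2$. Corollary 5.6 gives the last two rows of Table 1. Their exponents are $1/5$ and $(r-1)/(2r)$, and the latter tends to $1/2$. So both limits are sharp. ∎

## 6 CONCLUSION AND FUTURE WORKS

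We have classified all connected graphlets by the degree at which one round of edge local differential privacy can count them. The class is decided by the vertex cover number and by whether two edges can split the graphlet into three nontrivial pieces. For cliques with at least four nodes and cycles with at least five, the required degree drops from a power of $n$ to $\omega(\log n)$, and this is optimal. No connected graphlet has a threshold strictly between $\log n$ and $n^{1/5}$.

Two questions remain open. First, our two exponents can differ when the inner bridges do not form a fan. For the path with six nodes, we only show that the threshold lies between $n^{1/5}$ and $n^{1/3}$. Second, we have not determined the optimal error above the thresholds or its dependence on $\epsilon$.
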